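\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\chord}{\mathrm{chord}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\title{Noncommutative limits and worst-case gaps of\\ state-lifting relaxations for tensor trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the state-lifting moment-SOS hierarchies of Balada Gaggioli, Henrion and Korda can be reduced in size when minimizing a tensor train polynomial over a box. These authors suggest discarding the monomials that are nonlinear in the state. We prove that, without ball constraints on the states, both reduced hierarchies terminate at their first order and solve a different problem exactly: the minimization of the same polynomial over noncommuting symmetric contractions. Their worst-case gap, relative to the maximum modulus of the polynomial and over all local degrees, is exactly $\sqrt{r_1\cdots r_{n-1}}$ for ranks $r_i$. If monomials of degree up to $m$ in the state are kept, the worst-case gap over multilinear trains of all ranks is $2^{(1-o(1))n/(2m)}$ whenever $m\log(4m)=o(n)$. The lower bound also holds for the original hierarchies of order $m$, with unit ball constraints and contractive cores. Finally, we construct multilinear trains of rank at most $r$ on which, with unit ball constraints, every choice of state monomials needs $2^{\Omega(r)}$ linking equalities to improve on the trivial bound. We apply the results to Markov chains and to the joint spectral radius.
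\end{abstract}

\section{Introduction}

The \emph{moment-SOS (sums of squares) hierarchy} \cite{Las01} bounds the minimum of a polynomial by semidefinite programs (SDPs). These are too large to solve unless the problem has few variables or some structure, such as correlative sparsity \cite{Waki06,Las06}. Balada Gaggioli, Henrion and Korda showed that auxiliary variables can produce this sparsity for dense objectives, first for polynomials of low canonical polyadic rank \cite{BHK25} and then for compositions of maps \cite{BHK26}. A central case is that of a tensor train (TT) polynomial \cite{Ose11},
\begin{equation}\label{eq:tt}
p(x)=P_1(x_1)P_2(x_2)\cdots P_n(x_n),
\end{equation}
where the core $P_i$ is a polynomial matrix of size $r_{i-1}\times r_i$ and $r_0=r_n=1$. The partial products $s_i=s_{i-1}P_i(x_i)$ serve as states. Each stage receives its own moment matrix, and consecutive stages are linked through the moments of their common state. This gives a chordal hierarchy and a push-forward hierarchy, both of which converge to the minimum \cite{BHK26}.

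At a fixed order these SDPs have size linear in $n$, but they grow quickly with the ranks, because all monomials in the state are used. A remedy is suggested at the end of \cite[Section 6.1]{BHK26}. Since the recursion is linear in the state, the moment matrices could be indexed only by monomials of degree at most one in the state. More generally, the indexing could be tailored to the instance. This work determines what such reductions can achieve on the box $[-1,1]^n$.

\paragraph{Contribution}
Our first result identifies the value of the state-linear hierarchies. Without ball constraints on the states, both are equal, at every admissible order, to
\[
p^{\nc}=\min\bigl\{\ip{\psi}{p(X_1,\dots,X_n)\psi}\;:\;X_i=X_i^\top,\ \|X_i\|\le1,\ \|\psi\|=1\bigr\},
\]
where the matrices $X_i$ need not commute and are multiplied in the order of the train (Theorem \ref{thm:nc}). This number depends only on $p$ and on the order of the variables. Neither a higher degree in $x$ nor another TT representation, of any rank, can improve it. For the example $\prod_i(1+x_ix_{i+1})$ of \cite{BHK26}, whose range is $[0,2^{n-1}]$, we find $p^{\nc}=-2^{n-1}\cos^n(\pi/n)$ for $n\ge3$. Even with the tightest ball constraints, the bound on this example is $-(1-o(1))2^{n-1}$.

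Our second result concerns indexing by monomials of degree at most $m$ in the state. Let $\Gamma_m$ be the smallest constant such that the relaxation always certifies $p\ge-\Gamma_m\max|p|$ on a given class of trains. Theorems \ref{thm:upper} and \ref{thm:lower} give
\begin{align*}
&\Gamma_1=\sqrt{r_1\cdots r_{n-1}} &&\text{for ranks $r_i$ and any local degree,}\\
&\bigl(\tfrac{\rho}{8m}\bigr)^{n-1}\le\Gamma_m\le(\sqrt2\rho)^{n-1} &&\text{for ranks at most $r$ and local degree at most $d$,}\\
&\Gamma_m=2^{(1-o(1))n/(2m)} &&\text{for multilinear trains of any rank, if $m\log(4m)=o(n)$,}
\end{align*}
where $\rho=\min\{r^{1/2},d^{1/(2m)}\}$. The examples are explicit and have contractive cores. The lower bounds remain true with unit ball constraints, and for the unreduced hierarchies of \cite{BHK26} at order $m$.

Our third result concerns tailored indexing. We construct multilinear trains of rank at most $r$ on which, with unit ball constraints, $2^{\Theta(r)}$ linking monomials per bond are necessary and sufficient to improve on the trivial bound (Theorem \ref{thm:tailored}). The monomials are taken in the given state coordinates, but they may have any degree and may depend on the instance.

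Earlier work on sparse hierarchies studies the rate of convergence \cite{KMR} and the failure of finite convergence \cite{NQTZ} when all degrees grow together. The closest quantitative results come from switched linear systems. Ando and Shih \cite{AS98} found the exact worst case of common quadratic Lyapunov functions, and our formula for $\Gamma_1$ is a finite-horizon counterpart of their theorem. Our upper bounds adapt the arguments of Blondel and Nesterov \cite{BN05} and of Parrilo and Jadbabaie \cite{PJ08}. Ahmadi and Jungers \cite{AJ} showed that no fixed degree suffices to certify stability. Our lower bound gives the exact exponent at every degree. It also shows that the guarantee of \cite{PJ08} in terms of the number of matrices is optimal, which we have found in the literature only in the quadratic case.

The principle that quadratic certificates become exact when scalars are replaced by operators is known in robust control \cite{Sha94} and in the theory of multilinear Schur multipliers \cite{JTT09}. Gluing consecutive stages through Gram matrices is the method of \cite{BSS03} for quantum query algorithms, and it is used in \cite{GL19} for completely bounded norms of tensors. Theorem \ref{thm:nc} applies this method to the state-lifting relaxations. Our examples use classical facts on BCH codes, small-bias sets and bent functions, which we credit where they appear.

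\paragraph{Outline}
Section \ref{sec:tt} introduces the noncommutative problem and solves it on examples. Section \ref{sec:hier} describes the hierarchies. The state-linear case is treated in Section \ref{sec:linear}, the worst-case gaps in Section \ref{sec:gap}, and tailored indexing in Section \ref{sec:tailored}. Section \ref{sec:appl} contains the applications.

\paragraph{Notation}
Throughout, $n\ge2$ and $x\in[-1,1]^n$. We write $p^*$ for the minimum of $p$ and $\|p\|$ for the maximum of $|p|$ on this box. The entries of the cores have degree at most $d\ge1$, called the local degree. The train is multilinear if $d=1$. States are row vectors, $s_0$ is the constant $1$, and $s_n=p(x)$. We call $x_i$ a control, and we call the interface between stages $i$ and $i+1$ bond $i$. Vectors carry the Euclidean norm and matrices the operator norm.

\section{Tensor train polynomials at matrix arguments}\label{sec:tt}

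For $p=\sum_\alpha p_\alpha x^\alpha$ and real symmetric matrices $X_1,\dots,X_n$ of the same size $N$, put
\[
p(X)=\sum_\alpha p_\alpha X_1^{\alpha_1}\cdots X_n^{\alpha_n},\qquad
p^{\nc}=\inf\ip{\psi}{p(X)\psi}.
\]
The infimum is over all $N$, all symmetric $X_i$ with $\|X_i\|\le1$ and all unit vectors $\psi\in\R^N$. Taking $N=1$ gives $p^{\nc}\le p^*$.

A representation \eqref{eq:tt} evaluates this expression by a recursion in which each coordinate of the state is a vector of $\R^N$:
\begin{equation}\label{eq:w}
w_{0,1}=\psi,\qquad w_{i,l}=\sum_{j=1}^{r_{i-1}}(P_i)_{jl}(X_i)\,w_{i-1,j},\quad l=1,\dots,r_i.
\end{equation}
Indeed $w_{n,1}=p(X)^\top\psi$, so that $\ip{\psi}{p(X)\psi}=\ip{\psi}{w_{n,1}}$.

\subsection{Examples}

If $p$ is quadratic, then $\ip{\psi}{p(X)\psi}$ depends only on the Gram matrix of $\psi,X_1\psi,\dots,X_n\psi$. Any vector of norm at most one is the image of $\psi$ under a scaled reflection. Hence $p^{\nc}$ is the value of the first dense moment relaxation. In higher degree, the distance between $p^{\nc}$ and $p^*$ can be almost the whole range of $p$, already at ranks one and two.

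\begin{proposition}\label{prop:examples}
Let $n\ge3$. Then
\begin{align*}
p&=\prod_{i=1}^{n}\frac{1+x_i}{2} &&\text{has}\quad p^*=0,\quad p^{\nc}=-\cos^{n+1}\frac{\pi}{n+1},\\
p&=\prod_{i=1}^{n-1}(1+x_ix_{i+1}) &&\text{has}\quad p^*=0,\quad p^{\nc}=-2^{n-1}\cos^{n}\frac{\pi}{n}.
\end{align*}
\end{proposition}

\begin{proof}
\textbf{Lower bound.} We use a standard angle argument. Let $M_i=(I+C_i)/2$ with $\|C_i\|\le1$, for $i=1,\dots,q$. We claim that
\begin{equation}\label{eq:angle}
\ip{\psi}{M_1\cdots M_q\psi}\ge-\cos^{q+1}\frac{\pi}{q+1}.
\end{equation}
For every $v$ we have $\ip{M_iv}{v-M_iv}=(\|v\|^2-\|C_iv\|^2)/4\ge0$. So if $M_iv\ne0$, the angle $\theta$ between $v$ and $M_iv$ is less than $\pi/2$, and $\|M_iv\|\le\|v\|\cos\theta$. Suppose that the left side of \eqref{eq:angle} is negative. Let $\theta_1,\dots,\theta_q$ be the angles of the successive steps, and let $\theta_{q+1}<\pi/2$ be the angle between $M_1\cdots M_q\psi$ and $-\psi$. The left side is at least $-\prod_j\cos\theta_j$, and the triangle inequality on the sphere gives $\sum_j\theta_j\ge\pi$. The claim follows because $\log\cos$ is concave and decreasing on $[0,\pi/2)$.

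For the first polynomial take $C_i=X_i$ and $q=n$. For the second take $C_i=X_iX_{i+1}$ and $q=n-1$. In both cases, expanding the product gives only words with nondecreasing indices, as the definition of $p(X)$ requires.

\textbf{Upper bound.} Let $\psi=(1,0)^\top$ and let $X_i$ be the reflection of $\R^2$ in the line of angle $i\delta$. For the first polynomial take $\delta=\pi/(n+1)$. The $M_i$ are the projections onto these lines, and the value is $\cos^n\delta\,\cos(n\delta)=-\cos^{n+1}\delta$. For the second take $\delta=\pi/n$. Each $M_i$ is $\cos\delta$ times the rotation by $-\delta$, and the value is $2^{n-1}\cos^{n-1}\delta\,\cos((n-1)\delta)=-2^{n-1}\cos^n\delta$.
\end{proof}

The first minimizer is familiar from the quantum Zeno effect \cite{MS77}: slowly turning projections reverse a vector with almost no loss of length.

\section{State-lifting hierarchies}\label{sec:hier}

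\subsection{Bounded state degree}

We write the hierarchies of \cite{BHK26} with separate degree bounds for the states and the controls. Fix a \emph{state degree} $m\ge1$ and a \emph{control order} $k\ge md$. At stage $i$, let $\cP_{a,b}$ be the space of polynomials of total degree at most $a$ in the state variables of that stage and of degree at most $b$ in $x_i$. Each stage has a linear functional $L_i$ on $\cP_{2m,2k}$ with
\begin{equation}\label{eq:pos}
L_i(1)=1,\qquad L_i(f^2)\ge0\ \ (f\in\cP_{m,k}),\qquad L_i\bigl((1-x_i^2)f^2\bigr)\ge0\ \ (f\in\cP_{m,k-1}).
\end{equation}
Radii $R_1,\dots,R_n\in(0,\infty]$ are \emph{valid} if $\|s_i\|\le R_i$ along every trajectory. An infinite radius means that the corresponding ball constraint is omitted.

\medskip\noindent\textbf{Push-forward hierarchy.}
The variables of stage $i$ are $(s_{i-1},x_i)$. The value $p^{\push}_{m,k}(R)$ is the infimum of $L_n(s_{n-1}P_n(x_n))$ subject to \eqref{eq:pos} and
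\begin{align*}
&L_{i+1}(s_i^\alpha)=L_i\bigl((s_{i-1}P_i(x_i))^\alpha\bigr), && |\alpha|\le2m,\quad i<n,\\
&L_i\bigl((R_{i-1}^2-\|s_{i-1}\|^2)f^2\bigr)\ge0, && f\in\cP_{m-1,k},\quad i>1.
\end{align*}

\noindent\textbf{Chordal hierarchy.}
The variables of stage $i$ are $(s_{i-1},x_i,s_i)$. Let $h_{i,l}$ be the entries of $s_i-s_{i-1}P_i(x_i)$. The value $p^{\chord}_{m,k}(R)$ is the infimum of $L_n(s_n)$ subject to \eqref{eq:pos} and
\begin{align*}
&L_{i+1}(s_i^\alpha)=L_i(s_i^\alpha), && |\alpha|\le2m,\quad i<n,\\
&L_i(fh_{i,l})=0, && fh_{i,l}\in\cP_{2m,2k},\\
&L_i\bigl((R_i^2-\|s_i\|^2)f^2\bigr)\ge0, && f\in\cP_{m-1,k}.
\end{align*}

We write $p_{m,k}(R)$ in statements that hold for both hierarchies, and we omit $R$ when all radii are infinite. The first line of each list gives the \emph{linking equalities}. The case $m=1$ is the \emph{state-linear} hierarchy, which is how we formalize the suggestion of \cite{BHK26}.

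\begin{lemma}\label{lem:weakest}
For all $k\ge md$ and all radii, $p_{m,k}(R)\ge p^{\push}_{m,md}$.
\end{lemma}

\begin{proof}
Restrict feasible functionals to polynomials in $(s_{i-1},x_i)$ of degree at most $2md$ in $x_i$. In the chordal case we must check the linking equalities. Replacing one factor at a time writes $s_i^\alpha-(s_{i-1}P_i)^\alpha$ as a sum of terms $fh_{i,l}\in\cP_{|\alpha|,|\alpha|d}$. For $|\alpha|\le2m$, the functional $L_i$ vanishes on each of them.
\end{proof}

\subsection{Splices}

Most of our negative results come from actual probability measures, so they do not depend on how positivity is certified within a stage. For $i<n$, let $A_i\subset\mathbb N^{r_i}$ be a finite set of exponents containing $0$.

A \emph{splice} for the sets $A_i$ and the radii $R_i$ is a family of finitely supported random pairs $(V_{i-1},\xi_i)\in\R^{r_{i-1}}\times[-1,1]$, $i=1,\dots,n$, with $V_0=1$. We require the outputs $U_i=V_{i-1}P_i(\xi_i)$ to satisfy $|U_n|\le R_n$ and, for $i<n$,
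\[
\|U_i\|\le R_i,\qquad\|V_i\|\le R_i,\qquad \E\,U_i^\alpha=\E\,V_i^\alpha\quad(\alpha\in A_i).
\]
Its \emph{value} is $\E\,U_n$. Thus a splice follows the dynamics, but at each bond it may exchange the law of the state for another law with the same linked moments. It has \emph{degree} $2m$ if $A_i=\{\alpha:|\alpha|\le2m\}$ for all $i$.

By a \emph{relaxation with linking sets $A_i$} we mean a chordal or push-forward relaxation whose linking equalities use only the exponents in $A_i$. Each of its other constraints must involve a single $L_i$ and hold for all probability measures on the set defined by the box, the balls and the state equation of that stage. The moments of a splice are feasible for any such relaxation, and therefore
\begin{equation}\label{eq:splice}
\text{value of the relaxation}\ \le\ \text{value of the splice}.
\end{equation}
In particular, a splice of degree $2m$ bounds $p_{m,k}(R)$ from above for every $k$. It also bounds both hierarchies of \cite{BHK26} at every order up to $m$.

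\section{State-linear hierarchy}\label{sec:linear}

\subsection{Convergence}

We first represent a single stage by a matrix. We use Krein's extension theorem \cite{Kre47}: if $D$ is a subspace of a Euclidean space $H$, and $T:D\to H$ is a linear contraction with $\ip{Tf}{g}=\ip{f}{Tg}$ on $D$, then $T$ extends to a symmetric contraction of $H$.

\begin{lemma}\label{lem:model}
Let $L$ satisfy \eqref{eq:pos} with $m=1$ and $k\ge1$, in the variables $(s,x)\in\R^q\times\R$, where $q\ge0$. Let $N\ge(q+1)(k+1)$. Then there are a symmetric contraction $X$ of $\R^N$ and a linear map $f\mapsto[f]$ from the affine functions of $s$ to $\R^N$ such that
\[
L(x^jfg)=\ip{[f]}{X^j[g]},\qquad 0\le j\le2k,\quad f,g\text{ affine}.
\]
\end{lemma}

\begin{proof}
Let $H$ be the quotient of $\cP_{1,k}$ by the kernel of the positive semidefinite form $L(fg)$, and let $[f]$ be the class of $f$. Then $\dim H\le N$. Let $D$ be the image of $\cP_{1,k-1}$. The last condition in \eqref{eq:pos} says that $\|[xf]\|\le\|[f]\|$ for $f\in\cP_{1,k-1}$. So $T[f]=[xf]$ is a well-defined contraction from $D$ to $H$. It is symmetric because $\ip{T[f]}{[g]}=L(xfg)$.

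Let $X$ be a symmetric contraction extending $T$. For affine $f$ and $j\le k$ we have $X^j[f]=[x^jf]$. The formula follows by writing $j\le2k$ as a sum of two integers between $0$ and $k$. Finally, embed $H$ isometrically in $\R^N$ and extend $X$ by zero.
\end{proof}

\begin{theorem}\label{thm:nc}
Consider any TT representation of $p$, with ranks at most $r$ and local degree at most $d$. Without ball constraints,
\[
p^{\push}_{1,k}=p^{\chord}_{1,k}=p^{\nc}\qquad\text{for every }k\ge d.
\]
The infimum defining $p^{\nc}$ is attained by matrices of size $N=(r+1)(d+1)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:weakest} it suffices to show that $p_{1,k}\le p^{\nc}\le p^{\push}_{1,d}$.

\textbf{From matrices to moments.} Take a feasible $(X,\psi)$, the vectors \eqref{eq:w}, and the spectral decompositions $X_i=\sum_aaE_{i,a}$. For each eigenvalue $a$ of $X_i$, define a functional on polynomials of degree at most two in $s=s_{i-1}$ by
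\[
\Lambda_{i,a}(1)=\ip{\psi}{E_{i,a}\psi},\quad
\Lambda_{i,a}(s_j)=\ip{\psi}{E_{i,a}w_{i-1,j}},\quad
\Lambda_{i,a}(s_js_l)=\ip{w_{i-1,j}}{E_{i,a}w_{i-1,l}},
\]
where $s_j,s_l$ denote coordinates of $s$. For $i=1$ these formulas agree with $s_0=1$. The moment matrix of $\Lambda_{i,a}$ is a Gram matrix, so $\Lambda_{i,a}$ is nonnegative on squares of affine functions. Put
\begin{equation}\label{eq:L}
L_i(f)=\sum_a\Lambda_{i,a}\bigl(f(s,a,sP_i(a))\bigr).
\end{equation}
Since $|a|\le1$ and $\sum_aE_{i,a}=I$, conditions \eqref{eq:pos} hold for every $k$. The substitution in \eqref{eq:L} annihilates every $h_{i,l}$. By \eqref{eq:w} we have $E_{i,a}w_{i,l}=\sum_j(P_i)_{jl}(a)E_{i,a}w_{i-1,j}$, and hence
\[
L_i(s_{i,l})=\ip{\psi}{w_{i,l}},\qquad L_i(s_{i,l}s_{i,l'})=\ip{w_{i,l}}{w_{i,l'}}.
\]
For $i<n$, the functional $L_{i+1}$ takes the same values by definition. So the $L_i$ are feasible for the chordal relaxation, and their restrictions are feasible for the push-forward relaxation. The objective value is $\ip{\psi}{w_{n,1}}=\ip{\psi}{p(X)\psi}$.

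\textbf{From moments to matrices.} Let $(L_i)$ be feasible for the push-forward relaxation with $k=d$. Apply Lemma \ref{lem:model} at each stage with $N=(r+1)(d+1)$, obtaining $X_i$ and $[\cdot]_i$. For any orthogonal $O$ we may replace this pair by $OX_iO^\top$ and $O[\cdot]_i$. Put $\psi=[1]_1$, which is a unit vector. We choose these orthogonal matrices successively so that
\begin{equation}\label{eq:align}
[1]_i=\psi,\qquad[s_{i-1,j}]_i=w_{i-1,j}\quad\text{for all }j,
\end{equation}
with $w$ defined by \eqref{eq:w}.

This holds for $i=1$. Suppose that it holds for $i$. By Lemma \ref{lem:model}, the Gram matrix of $(\psi,w_{i,1},\dots,w_{i,r_i})$ is obtained by applying $L_i$ to the pairwise products of the entries of $(1,s_{i-1}P_i(x_i))$. These products have degree at most $2d$ in $x_i$, as the lemma requires. If $i<n$, the linking equalities show that this is also the Gram matrix of $([1]_{i+1},[s_{i,1}]_{i+1},\dots,[s_{i,r_i}]_{i+1})$. Two families in $\R^N$ with the same Gram matrix differ by an orthogonal map. Applying this map to stage $i+1$ gives \eqref{eq:align} for $i+1$.

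At $i=n$ the same computation gives $L_n(s_{n-1}P_n)=\ip{\psi}{w_{n,1}}=\ip{\psi}{p(X)\psi}$. Thus every feasible value is realized by matrices of size $N$. This proves the remaining inequality, and the infimum is attained by compactness.
\end{proof}

\subsection{Ball constraints}

The hierarchies of \cite{BHK26} include redundant ball constraints, which can raise the bound above $p^{\nc}$. The next result shows that the gain vanishes for large radii, and that in a suitable representation all valid radii are large. Put
\[
B=\max_{0\le i\le n}\ \prod_{j=1}^i\max_{|x|\le1}\|P_j(x)\|,\qquad N=(r+1)(d+1).
\]

\begin{proposition}\label{prop:balls}
(i) Let $0<t\le1$ and suppose that $R_i^2\ge NB^2/t$ for all $i$. Then $p^{\nc}\le p_{1,k}(R)\le p^{\nc}+2tB$ for every $k\ge d$.

(ii) For each $\varepsilon>0$, the polynomial $p$ has a representation with intermediate ranks $r_i+1$ and local degree at most $N$ in which $p^{\nc}\le p_{1,k}(R)\le p^{\nc}+\varepsilon$ for every $k\ge N$ and all valid radii with $R_n=\infty$.
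\end{proposition}

The radius $R_n$ appears only in the chordal hierarchy. We exclude it in (ii) because a valid $R_n$ is already a bound on $|p|$.

\begin{proof}
The lower bounds follow from Lemma \ref{lem:weakest} and Theorem \ref{thm:nc}.

(i) Take an optimal $(X,\psi)$ of size $N$ and the functionals \eqref{eq:L}. Positivity of $\Lambda_{i,a}$ gives $\Lambda_{i,a}(\|sP_i(a)\|^2)\le\|P_i(a)\|^2\Lambda_{i,a}(\|s\|^2)$. By induction, $L_i(\|s_{i-1}\|^2)$ and $L_i(\|s_i\|^2)$ are at most $B^2$.

Let $L_i^0$ be the expectation over true trajectories whose controls are independent, with $x_j$ uniform on the spectrum of $X_j$. The mixtures $(1-t)L_i+tL_i^0$ satisfy all constraints other than the balls. For $m=1$, the multiplier $f$ in a ball constraint depends only on $x_i$. So a ball constraint of radius $R$ reads $\sum_af(a)^2c_a\ge0$, where
\[
c_a\ge tR^2/N-(1-t)B^2-tB^2\ge0.
\]
Hence the mixtures are feasible. Both objective values lie in $[-B,B]$, so mixing changes the value by at most $2tB$.

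(ii) Choose $t\in(0,1]$ with $2tB\le\varepsilon$, and let $\omega$ be the characteristic polynomial of $X_1$. Append the entry $M\omega(x_1)$ to the first core, carry this new coordinate unchanged, and ignore it in the last core. The mixtures from (i) extend to this representation with the new coordinate equal to zero, because $\omega$ vanishes on the spectrum of $X_1$. Valid radii satisfy $R_i\ge M\max_{|x|\le1}|\omega(x)|$ for $i<n$. For large $M$, the estimate in (i) therefore applies.
\end{proof}

No such padding is needed to see the failure on the rank-two example of \cite[Section 2.1.2]{BHK26}.

\begin{proposition}\label{prop:tight}
Let $n\ge3$, and represent $p=\prod_{i<n}(1+x_ix_{i+1})$ by $P_1=(1,x_1)$, $P_i=(1,x_i)^\top(1,x_i)$ and $P_n=(1,x_n)^\top$. Let $h\in(0,1)$ solve $(n-2)h^2(1+h)=2(1-h)$, so that $h\le\sqrt{2/(n-2)}$. For all valid radii and all $k\ge2$,
\[
p_{1,k}(R)\le-2^{n-1}\frac{(1-h)^2}{1+h}<0=p^*.
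\]
\end{proposition}

\begin{proof}
We use states of the form $s_i=2^{i-1}\sigma\,(1,1)$ for $i<n$ and $s_n=2^{n-1}\sigma$, with $|\sigma|\le1$. They lie in every valid ball, because $\sigma=1$ is attained at $x=(1,\dots,1)$. At each stage $i\ge2$, the control $+1$ preserves $\sigma$ and the control $-1$ replaces it by $0$. Put
\[
\mu_j=1-h-jh^2,\qquad q_j=1-h-jh^3,\qquad 0\le j\le n-2.
\]
Then $q_j-\mu_j\ge0$, and $q_j+\mu_j\ge0$ by the choice of $h$.

Take $\xi_1=1$, which gives $\sigma=1$. At stage $2$, take $\xi_2=-1$ with probability $h$ and $\xi_2=1$ otherwise. The output has $(\E\sigma,\E\sigma^2)=(\mu_0,q_0)$. At stage $j+2$, for $1\le j\le n-2$, choose the input and the control as
\[
(\sigma,\xi)=\begin{cases}(h,-1)&\text{with probability }h,\\
(\pm1,1)&\text{with probability }(q_j\pm\mu_j)/2,\\
(0,1)&\text{with probability }jh^3.\end{cases}
\]
The input has moments $(\mu_j+h^2,q_j+h^3)=(\mu_{j-1},q_{j-1})$, and the output has moments $(\mu_j,q_j)$. This is a splice of degree two with value $2^{n-1}\mu_{n-2}=-2^{n-1}(1-h)^2/(1+h)$. We conclude by \eqref{eq:splice}.
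\end{proof}

\subsection{Complexity}

Theorem \ref{thm:nc} is also an algorithm for the noncommutative problem. The push-forward SDP with $m=1$ and $k=d$ has $2n$ semidefinite blocks of size at most $(r+1)(d+1)$ and at most $(n-1)\binom{r+2}{2}$ linking equalities. It computes $p^{\nc}$ exactly, and the proof extracts optimal matrices from any optimal solution, with no flatness condition. For comparison, the general exact SDP given by the convex Positivstellensatz \cite{HKM12} is indexed by all words of length up to about half the total degree. Its size is exponential in $n$ when the total degree is proportional to $n$.

\section{Worst-case gaps}\label{sec:gap}

For a class of trains of length $n$, define
\[
\Gamma_m=\sup\bigl\{-p^{\push}_{m,md}/\|p\|\;:\;\text{trains in the class with }p\ne0\bigr\}.
\]
Applied to $p$ and to $-p$, the relaxation bounds $\|p\|$ within this factor. By Lemma \ref{lem:weakest}, an upper bound on $\Gamma_m$ holds for both hierarchies, all $k$ and all radii.

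\subsection{Upper bounds}

We need two classical results. By John's theorem \cite{John48}, for every seminorm $|\cdot|_*$ on $\R^q$ there is a matrix $Q\succeq0$ with $|s|_*^2\le sQs^\top\le q|s|_*^2$ for all $s$. By a theorem of Fej\'er \cite{Fej32}, there are nodes $a_0,\dots,a_d\in[-1,1]$ whose Lagrange polynomials satisfy $\sum_j\lambda_j(x)^2\le1$ on $[-1,1]$.

\begin{theorem}\label{thm:upper}
Let $\eta_i=\min\bigl\{\binom{r_i+m-1}{m},\,md+1\bigr\}$. For all $k\ge md$ and all radii,
\[
p_{m,k}(R)\ge-\|p\|\prod_{i=1}^{n-1}\eta_i^{1/(2m)}.
\]
If $d=1$, then also $p_{m,k}(R)\ge-2^{(n-1)/(2m)}\|p\|$.
\end{theorem}

\begin{proof}
Let $(L_i)$ be feasible for the push-forward relaxation with $k=md$ and no balls, and put $F=s_{n-1}P_n(x_n)$. For $c>0$, the univariate polynomial $\tau^{2m}+2mc^{2m-1}\tau+(2m-1)c^{2m}$ is nonnegative, hence a sum of squares. Substituting $\tau=F$ shows that $L_n(F^{2m})\le c^{2m}$ implies $L_n(F)\ge-c$. It therefore suffices to bound $L_n(F^{2m})$.

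\textbf{The case $m=1$.} Put $Q_n=1$. Given $Q_i\succeq0$, consider the seminorm
\[
|s|_*=\max_{|x|\le1}\|sP_i(x)Q_i^{1/2}\|.
\]
There is a matrix $Q_{i-1}\succeq0$ such that
\begin{equation}\label{eq:john}
|s|_*^2\le sQ_{i-1}s^\top\le\min\{r_{i-1},d+1\}\,|s|_*^2 .
\end{equation}
The factor $r_{i-1}$ is given by John's theorem. The factor $d+1$ is obtained from the matrix $\sum_jP_i(a_j)Q_iP_i(a_j)^\top$, by Lagrange interpolation and the Cauchy--Schwarz inequality.

The right inequality in \eqref{eq:john} shows that the maximum of $s_{i-1}Q_{i-1}s_{i-1}^\top$ over all trajectories is at most $\min\{r_{i-1},d+1\}$ times the maximum of $s_iQ_is_i^\top$. Since $r_0=1$, we get $Q_0\le\|p\|^2\prod_{i=1}^{n-1}\eta_i$.

The left inequality says that $G(x)=Q_{i-1}-P_i(x)Q_iP_i(x)^\top$ is positive semidefinite on $[-1,1]$. Apply Lemma \ref{lem:model} to $L_i$ and write $X=\sum_aaE_a$. Then
\[
L_i\bigl(s_{i-1}G(x_i)s_{i-1}^\top\bigr)=\sum_a\sum_{j,l}G_{jl}(a)\ip{E_a[s_{i-1,j}]}{E_a[s_{i-1,l}]}\ge0.
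\]
Summing over $i$ and using the linking equalities gives $L_n(F^2)\le Q_0$.

\textbf{General $m$.} Let $s^{[m]}$ be the row vector of monomials of degree exactly $m$ in $s$. There are matrices $P_i^{[m]}$ with $(sP_i)^{[m]}=s^{[m]}P_i^{[m]}$. They form a TT representation of $p^m$ with ranks $\binom{r_i+m-1}{m}$ and local degree at most $md$. The functionals $f\mapsto L_i(f(s_{i-1}^{[m]},x_i))$ are feasible for its state-linear relaxation. The first case gives $L_n(F^{2m})\le\|p\|^{2m}\prod_{i=1}^{n-1}\eta_i$.

\textbf{The case $d=1$.} Here $k=m$. Put $W_n(s)=s^{2m}$ and $W_{i-1}(s)=W_i(sP_i(1))+W_i(sP_i(-1))$. Each $W_i$ is a sum of $2m$-th powers of linear forms. We claim that
\begin{equation}\label{eq:W}
L_i\bigl(W_i(s_{i-1}P_i(x_i))\bigr)\le L_i\bigl(W_{i-1}(s_{i-1})\bigr),\qquad i\ge2.
\end{equation}
Let $\lambda=(1+x_i)/2$. The difference of the two polynomials is a sum of terms $a^{2m}+b^{2m}-c^{2m}$, where $a,b$ are linear forms in $s_{i-1}$ and $c=\lambda a+(1-\lambda)b$. We have
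\[
a^{2m}+b^{2m}-c^{2m}=(1-\lambda)a^{2m}+\lambda b^{2m}+\lambda(1-\lambda)(a-b)^2\varphi[a,b,c],
\]
where $\varphi[a,b,c]$ is the second divided difference of $\varphi(\tau)=\tau^{2m}$. By the Hermite--Genocchi formula, $\varphi[a,b,c]$ is a positive multiple of the average of $(t_0a+t_1b+t_2c)^{2m-2}$ over the simplex. Moreover $\lambda(1-\lambda)=(1-x_i^2)/4$ and $(a-b)(t_0a+t_1b+t_2c)^{m-1}\in\cP_{m,m-1}$. So $L_i$ is nonnegative on the last term, by \eqref{eq:pos}. It is nonnegative on the first two because $\lambda=\lambda^2+\lambda(1-\lambda)$, and similarly for $1-\lambda$. This proves \eqref{eq:W}.

The linking equalities now give $L_n(F^{2m})\le L_1(W_1(P_1(x_1)))$. By Lemma \ref{lem:model} with $q=0$, the functional $L_1$ is integration against a probability measure on $[-1,1]$. Since $W_1(P_1(x_1))$ is a sum of $2^{n-1}$ values of $p^{2m}$, we obtain $L_n(F^{2m})\le2^{n-1}\|p\|^{2m}$.
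\end{proof}

\subsection{Lower bounds}

Call a train \emph{contractive} if $\|P_i(x)\|\le1$ for all $i$ and all $|x|\le1$. Unit radii are then valid, and $p\ge-1$ is the trivial bound. We say that a contractive train \emph{defeats state degree $m$} if it has a splice of degree $2m$ with unit radii and value $-1$. By \eqref{eq:splice}, no relaxation with radii $R_i\ge1$ that links only moments of degree at most $2m$ can then improve on the trivial bound. We construct such trains with exponentially small $\|p\|$.

\begin{lemma}\label{lem:build}
For $i=1,\dots,n$, let $\Omega_i$ be a nonempty set with at most $q$ elements, equipped with the uniform distribution. For $a\in\Omega_i$, let $v_i(a)\in\R^{r_{i-1}}$ and $u_i(a)\in\R^{r_i}$ be unit row vectors, with $v_1=1$ and $u_n=-1$. Suppose that for each $i<n$ the random vectors $u_i$ and $v_{i+1}$ have the same moments up to degree $2m$, and that $|\ip{u_i(a)}{v_{i+1}(b)}|\le\theta_i$ for all $a,b$. Then some contractive train with ranks $r_i$, local degree at most $2q-1$ and $\|p\|\le\prod_{i<n}\theta_i$ defeats state degree $m$.
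\end{lemma}

\begin{proof}
Fix $i$, let $q_i=|\Omega_i|$, and label the zeros $\zeta_a$ of the Chebyshev polynomial $T_{q_i}$ by $\Omega_i$. The Hermite--Fej\'er polynomials
\[
H_a(x)=(1-\zeta_ax)\Bigl(\frac{T_{q_i}(x)}{q_i(x-\zeta_a)}\Bigr)^2
\]
have degree at most $2q_i-1$, are nonnegative on $[-1,1]$, sum to one, and satisfy $H_a(\zeta_b)=\delta_{ab}$ \cite[Chapter XIV]{Sze}. Put $P_i(x)=\sum_aH_a(x)\,v_i(a)^\top u_i(a)$. These cores are contractive, and $p(x)$ is a convex combination of products $-\prod_{i<n}\ip{u_i(a_i)}{v_{i+1}(a_{i+1})}$. This gives the bound on $\|p\|$.

For the splice, take $(V_{i-1},\xi_i)=(v_i(a),\zeta_a)$ with $a$ uniform in $\Omega_i$. Then $U_i=u_i(a)$, the moments match at every bond, and $U_n=-1$.
\end{proof}

We therefore need two small sets of unit vectors that have the same moments and are nearly orthogonal to each other. We take a dual BCH code, which is a standard source of limited independence \cite{ABI86}, and one of its cosets.

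\begin{lemma}\label{lem:code}
Let $t\ge2$, let $\F$ be the field with $2^t$ elements, and let $D=2^t-1$. For $a\in\F^m$, define unit vectors in $\R^D$, indexed by $z\in\F\setminus\{0\}$, by
\[
u(a)_z=D^{-1/2}(-1)^{\Tr(a_1z+a_2z^3+\dots+a_mz^{2m-1})},\qquad
v(a)_z=(-1)^{\Tr(z^{2m+1})}\,u(a)_z,
\]
where $\Tr:\F\to\F_2$ is the trace. For uniform $a$, the vectors $u(a)$ and $v(a)$ have the same moments up to degree $2m$. Moreover, $|\ip{u(a)}{v(b)}|\le4m\,2^{-t/2}$ for all $a,b$.
\end{lemma}

\begin{proof}
Let $|\alpha|\le2m$ and let $Z$ be the set of $z$ for which $\alpha_z$ is odd. If $Z$ is empty, then $u^\alpha=v^\alpha$. Otherwise, the power sums $\sum_{z\in Z}z^e$ with $1\le e\le|Z|$ cannot all vanish, since the Vandermonde matrix is invertible. Squaring a power sum doubles its exponent, so some power sum with odd exponent $e=2j-1<2m$ is nonzero. Averaging over $a_j$ gives $\E u^\alpha=0$. Since $v^\alpha=\pm u^\alpha$ with a sign independent of $a$, we also have $\E v^\alpha=0$.

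Weil's bound \cite[Theorem 5.38]{LN} states that $|\sum_{z\in\F}(-1)^{\Tr g(z)}|\le(\deg g-1)2^{t/2}$ for every $g\in\F[z]$ of odd degree. Apply it to $g=z^{2m+1}+\sum_j(a_j+b_j)z^{2j-1}$. For $t\ge2$ this gives
\[
|\ip{u(a)}{v(b)}|\le\frac{2m\,2^{t/2}+1}{2^t-1}\le4m\,2^{-t/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $m\ge1$.
\begin{enumerate}
\item[(a)] For trains with ranks $r_1,\dots,r_{n-1}$ and arbitrary local degree,
\[
\Gamma_1=\sqrt{r_1\cdots r_{n-1}}.
\]
\item[(b)] For trains with ranks at most $r$ and local degree at most $d$, with $\rho=\min\{r^{1/2},d^{1/(2m)}\}$,
\[
\Bigl(\frac{\rho}{8m}\Bigr)^{n-1}\le\Gamma_m\le(\sqrt2\,\rho)^{n-1}.
\]
\item[(c)] For multilinear trains of arbitrary ranks,
\[
\frac{n}{2m}-2\sqrt{\frac nm\log_2(4m)}-1\ \le\ \log_2\Gamma_m\ \le\ \frac{n-1}{2m}.
\]
\end{enumerate}
Each lower bound is witnessed by a contractive train that defeats the state degree in question. It therefore holds for every control order, for all radii $R_i\ge1$, and for the hierarchies of \cite{BHK26} at orders up to that state degree.
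\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. For (b) we use $\binom{r+m-1}{m}\le r^m$ and $md+1\le2^md$. A train that defeats state degree $m$ has $p\ne0$, by the same theorem, and gives $\Gamma_m\ge1/\|p\|$. The constant train $p=-1$ covers the cases where the claimed lower bound on $\Gamma_m$ is at most one.

(a) In Lemma \ref{lem:build}, let $u_i$ be uniform on $r_i^{-1/2}\{\pm1\}^{r_i}$, and let $v_{i+1}$ be uniform on the signed coordinate vectors of $\R^{r_i}$. Let $\Omega_i$ be the set of all pairs $(v_i,u_i)$. Both $u_i$ and $v_{i+1}$ have mean zero and second moment matrix $I/r_i$. Their inner products have modulus $r_i^{-1/2}$. Hence $\|p\|\le\prod_{i<n}r_i^{-1/2}$.

(b) We may assume that $\rho>8m$. Choose $t$ with $\rho^2/4<2^t\le\rho^2/2$, so that $t\ge2$. Apply Lemma \ref{lem:build} with $\Omega_i=\F^m$ and with the vectors of Lemma \ref{lem:code} at every bond. The ranks are $2^t-1\le r$, and the local degree is less than $2\cdot2^{mt}\le\rho^{2m}\le d$. We can take $\theta_i=4m\,2^{-t/2}\le8m/\rho$.

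(c) We spread each stage of the construction in (b) over $\ell=mt$ binary controls. Choose a basis of $\F^m$ over $\F_2$, and identify $a\in\F^m$ with $y\in\{\pm1\}^\ell$ by sending each binary coordinate $c$ to $(-1)^c$. The trace is $\F_2$-linear, so every entry of $u(a)$ and $v(a)$ is $\pm D^{-1/2}$ times a monomial $y^S=\prod_{\tau\in S}y_\tau$. Thus each of
\[
u(a),\qquad v(a)^\top u(a),\qquad-v(a)^\top
\]
is a matrix of some size $D'\times D''$ with entries $\epsilon_{jl}(D'D'')^{-1/2}y^{S_{jl}}$, where $\epsilon_{jl}=\pm1$. Here we have used $y_\tau^2=1$.

Such a matrix factors as $G\,\Delta_1(y_1)\cdots\Delta_\ell(y_\ell)\,G'$, where the inner coordinates are the pairs $(j,l)$. The nonzero entries of the outer factors are
\[
G_{j,(j,l)}=\epsilon_{jl}/\sqrt{D''},\qquad G'_{(j,l),l}=1/\sqrt{D'}.
\]
The matrix $\Delta_\tau(y_\tau)$ is diagonal, with entry $y_\tau$ at $(j,l)$ if $\tau\in S_{jl}$ and entry $1$ otherwise. We have $GG^\top=I$ and $G'^\top G'=I$. Absorbing $G$ and $G'$ into the first and last factors gives a block of $\ell$ contractive cores of degree at most one and ranks less than $4^t$.

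Suppose that $b=\lfloor n/\ell\rfloor\ge2$. Concatenate the block for $u$, then $b-2$ blocks for $v^\top u$, then the block for $-v^\top$. Complete the train with cores equal to $1$. The resulting polynomial is multilinear, so $|p|$ is maximal at a vertex of the box. At a vertex it equals $-\prod_{j<b}\ip{u(a^{(j)})}{v(a^{(j+1)})}$, where $a^{(j)}$ encodes the controls of block $j$. Therefore
\begin{equation}\label{eq:block}
\|p\|\le\bigl(4m\,2^{-t/2}\bigr)^{b-1}.
\end{equation}

For the splice, draw $a$ uniformly in each block. Start from $v(a)$, or from $1$ in the first block, and follow the true dynamics with the controls that encode $a$. The block ends at $u(a)$, or at $-1$ if it is the last one. All states have norm at most one. At bonds inside a block the two laws are identical, and between blocks the moments agree by Lemma \ref{lem:code}. So the train defeats state degree $m$.

It remains to choose $t$. Put $\nu=n/m$, $\kappa=\log_2(4m)$ and $t=\lceil\sqrt{\nu\kappa}\,\rceil$. We may assume that $\nu/2>2\sqrt{\nu\kappa}+1$. Then $\nu>2t$ and $t>4\kappa$, so $b\ge2$ and $t\ge2$. By \eqref{eq:block},
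\[
\log_2\Gamma_m\ge\Bigl(\frac\nu t-2\Bigr)\Bigl(\frac t2-\kappa\Bigr)\ge\frac\nu2-\frac{\nu\kappa}{t}-t\ge\frac\nu2-2\sqrt{\nu\kappa}-1.\qedhere
\]
\end{proof}

By \eqref{eq:block}, the ranks need not grow with $n$ to approach the optimal rate. Given $m$ and $\varepsilon\in(0,1)$, one fixed value of $t$ gives a gap of at least $(2-\varepsilon)^{n/(2m)}$ for all large $n$.

\begin{remark}
Unit radii are the ones that the norms of the cores provide, but they are not the smallest valid radii in these examples. One more control and one more state coordinate remove this difference. Start from the state $\bigl(\frac{1+x_0}{2},\frac{1-x_0}{2}\bigr)$, feed the first coordinate to the train, carry the second unchanged, and ignore it in the last core. The new polynomial $(1+x_0)p/2$ has the same norm as $p$. The smallest valid radius of every intermediate state is now $1$, and the splice extends with $x_0=1$.
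\end{remark}

\section{Tailored indexing}\label{sec:tailored}

A degree lower bound leaves open the possibility that a few well-chosen monomials of high degree suffice. We now exclude this by giving one train that has a splice for every small choice of linking sets. The construction combines a small-bias set \cite{NN93} with Bruck's lower bound on the number of terms of a polynomial that has the sign of a bent function \cite{Bru90}. We include the short proofs of both.

\begin{theorem}\label{thm:tailored}
Let $\ell\ge2$ be even, let $b\ge1$, and put $n=2\ell b$. There is a multilinear train with ranks at most $36\ell$, for which unit radii are valid and $\|p\|\le2^{-b}$, with the following properties.
\begin{enumerate}
\item[(a)] Every relaxation with radii $R_i\ge1$ and linking sets of size $|A_i|<2^{\ell/2}$ has value at most $-1$.
\item[(b)] The relaxations of state degree $m=2\ell$, whose linking sets have size at most $2^{40\ell}$, have value at least $-2^{-b/2}$.
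\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Construction.} Put $D=9\ell$. Given subsets $S_1,\dots,S_D$ of $\{1,\dots,\ell\}$, define
\[
w(y)=D^{-1/2}(y^{S_1},\dots,y^{S_D}),\qquad y\in\{\pm1\}^\ell.
\]
Choose the subsets independently and uniformly. For $y\ne y'$, the number $\ip{w(y)}{w(y')}$ is an average of $D$ independent uniform signs, and it depends only on the entrywise product of $y$ and $y'$. By Hoeffding's inequality, the probability that one of these numbers exceeds $1/2$ in modulus is at most $2^{\ell+1}e^{-D/8}<1$. We fix subsets for which none does.

Let $f(y)=\prod_{j=1}^{\ell/2}\max\{y_{2j-1},y_{2j}\}$. Each factor equals $(1+y_{2j-1}+y_{2j}-y_{2j-1}y_{2j})/2$, so all Fourier coefficients of $f$ have modulus $2^{-\ell/2}$. Let $p_0$ be the multilinear polynomial in $2\ell$ variables whose values at the vertices are
\[
p_0(y,y')=\mathbf 1[f(y)=1]\;\mathbf 1[f(y')=-1]\;\ip{w(y)}{w(y')}.
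\]
The two indicators force $y\ne y'$, so $\|p_0\|\le1/2$. Let $p$ be minus the product of $b$ copies of $p_0$ in consecutive blocks of variables. Then $\|p\|\le2^{-b}$.

We now describe the cores of one block. The function $f$ is computed from left to right by an automaton with four configurations, which record the product of the completed factors and the last entry read. Inside each half of the block we use the state space $\R^4\otimes\R^D$. Reading $y_\tau=\pm1$ sends $e_\sigma\otimes g$ to $e_{\sigma'}\otimes g'$. Here $\sigma'$ is the next configuration, and $g'$ is obtained from $g$ by multiplying $g_j$ by $y_\tau$ whenever $\tau\in S_j$. We extend these maps linearly in the state and affinely in the control.

The first half starts in the initial configuration, with $g$ equal to the incoming scalar times $D^{-1/2}(1,\dots,1)$. Its last core returns the updated vector $g\in\R^D$ if the automaton reports $f=1$, and returns $0$ otherwise. So it sends the scalar $1$ to $\mathbf 1[f(y)=1]\,w(y)$. The second half restarts the automaton with $g$ equal to the incoming vector $s\in\R^D$. Its last core returns $D^{-1/2}\sum_jg_j$ if the automaton reports $f=-1$, and returns $0$ otherwise. So it sends $s$ to $\mathbf 1[f(y')=-1]\ip{s}{w(y')}$. We put the minus sign of $p$ in the last core of the train.

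The ranks are at most $4D=36\ell$. At the vertices of the box all states have norm at most one, and by multilinearity this holds on the whole box.

\textbf{Proof of (a).} Let $i$ be the middle bond of a block. For $\alpha\in A_i$, the function $w(y)^\alpha$ is a constant multiple of a monomial $y^S$ on $\{\pm1\}^\ell$. Let $\mathcal T$ be the collection of these sets $S$. It contains the empty set, and $|\mathcal T|<2^{\ell/2}$.

We claim that there are probability measures $\mu$ on $\{f=1\}$ and $\mu'$ on $\{f=-1\}$ that give the same mean to $y^S$ for each $S\in\mathcal T$. Otherwise the two corresponding convex hulls in $\R^{\mathcal T}$ are strictly separated. This gives a function $g=\sum_{S\in\mathcal T}\hat g_Sy^S$ with $fg>0$ at every vertex. With expectations under the uniform measure, and using $|\hat g_S|\le\E|g|$, we would get
\[
\E|g|=\E fg=\sum_{S\in\mathcal T}\hat f_S\,\hat g_S\le|\mathcal T|\,2^{-\ell/2}\,\E|g|<\E|g|,
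\]
which is impossible.

In the first half of the block, start from $1$ and follow the true dynamics with $y\sim\mu$. The output is $w(y)$. In the second half, draw $y'\sim\mu'$, start from $w(y')$ and use the controls $y'$. The output is $\|w(y')\|^2=1$, or $-1$ in the last block. The linked moments agree at the middle bond by the claim, and at every other bond the two laws are identical. All states have norm one. This is a splice of value $-1$, and (a) follows from \eqref{eq:splice}.

\textbf{Proof of (b).} There are at most $\binom{40\ell}{4\ell}\le2^{40\ell}$ monomials of degree at most $4\ell$ in $36\ell$ variables. Theorem \ref{thm:upper} gives $p_{2\ell,k}(R)\ge-2^{n/(4\ell)}2^{-b}=-2^{-b/2}$.
\end{proof}

For $b=1$, the unit radii of the intermediate states are the smallest valid ones. For larger $b$, the remark at the end of Section \ref{sec:gap} applies. If the linked moments at a bond must be entries of one moment matrix, then (a) shows that a nontrivial bound requires some moment matrix of size at least $2^{\ell/4}$.

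\section{Applications}\label{sec:appl}

\subsection{Markov chain}

Consider the two-state model of \cite[Section 7.1]{BHK26}, started in the working state, with transition matrix
\[
P(x)=\frac14\begin{pmatrix}3+x&1-x\\1-x&3+x\end{pmatrix}.
\]
Write the distribution as $\bigl(\frac{1+\sigma}{2},\frac{1-\sigma}{2}\bigr)$. One step multiplies $\sigma$ by $(1+x)/2$, so the probability of working at time $n\ge3$ is
\[
p(x)=\frac12+\frac12\prod_{i=1}^n\frac{1+x_i}{2}.
\]
Its minimum is $1/2$. By Theorem \ref{thm:nc} and Proposition \ref{prop:examples}, the state-linear hierarchies without balls certify only
\[
\frac12-\frac12\cos^{n+1}\frac{\pi}{n+1}\sim\frac{\pi^2}{4n}.
\]
The smallest valid radii are equal to $1$, and they allow every $\sigma\in[-1,1]$. The controls $\pm1$ act on $\sigma$ as in Proposition \ref{prop:tight}, so the same splice applies. With any valid radii, the certified probability is at most $\frac12-\frac{(1-h)^2}{2(1+h)}=O(n^{-1/2})$. Thus the state-linear bound tends to zero, although the system works with probability at least one half under every control sequence.

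\subsection{Switched linear systems}

The joint spectral radius of square matrices $M_1,\dots,M_q$ is
\[
\mathrm{jsr}=\lim_{j\to\infty}\ \max_{c_1,\dots,c_j}\|M_{c_1}\cdots M_{c_j}\|^{1/j}.
\]
A positive definite form $W$ of degree $2m$ with $W(sM_c)\le\gamma^{2m}W(s)$ for all $s$ and $c$ certifies that $\mathrm{jsr}\le\gamma$. Parrilo and Jadbabaie \cite[Theorem 4.3]{PJ08} proved that SOS certificates of this kind approximate the joint spectral radius within the factor $q^{1/(2m)}$. When the dimension is unrestricted, this factor is optimal for every $q$ and $m$, even if the SOS requirement is dropped.

\begin{proposition}
Let $q\ge2$, $m\ge1$ and $\varepsilon>0$. There are $q$ real matrices with $\mathrm{jsr}\le q^{-1/(2m)}+\varepsilon$ for which no positive definite form of degree $2m$ certifies a bound $\gamma<1$.
\end{proposition}

\begin{proof}
Take the vectors of Lemma \ref{lem:code}, with $t$ so large that $\theta=4m\,2^{-t/2}<1$. Put $\ell=\lceil mt/\log_2q\rceil$, and fix a surjection $\omega\mapsto a(\omega)$ from the words of length $\ell$ over $\{1,\dots,q\}$ onto $\F^m$. The matrices act on a direct sum of copies of $\R^D$, one for each word of length less than $\ell$. If the word $\omega c$ has length less than $\ell$, then $M_c$ moves copy $\omega$ identically to copy $\omega c$. Otherwise $M_c$ maps copy $\omega$ to the copy of the empty word through the matrix $v(a(\omega c))^\top u(a(\omega c))$.

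On each copy, a product of length $j$ applies at least $\lfloor j/\ell\rfloor$ of these rank-one matrices in succession. Its norm on that copy is therefore at most $\theta^{\lfloor j/\ell\rfloor-1}$. Hence $\mathrm{jsr}\le\theta^{1/\ell}$, which tends to $q^{-1/(2m)}$ as $t\to\infty$.

In the copy of the empty word, a word that encodes $a$ sends $v(a)$ to $u(a)$. A certificate therefore satisfies $W(u(a))\le\gamma^{2m\ell}W(v(a))$ for every $a$. By Lemma \ref{lem:code}, $\E W(u(a))=\E W(v(a))$ for uniform $a$, and this mean is positive. So $\gamma\ge1$.
\end{proof}

\section{Conclusion and perspectives}

Linearity of the dynamics does not make the nonlinear state monomials redundant. Without them, and without ball constraints, the state-lifting hierarchies cannot distinguish scalar controls from noncommuting matrices. For long multilinear trains of unrestricted rank, raising the state degree to $m$ divides the logarithm of the worst-case gap by $m$, asymptotically, and by no more. Selecting the monomials for the instance does not avoid an exponential dependence on the rank. These are worst-case statements, and they are compatible with the convergence theorems and the numerical results of \cite{BHK26}.

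Several questions remain. The two sides of Theorem \ref{thm:lower}(b) differ by a factor of order $m$ per stage, and the lower bound is informative only when the rank and the local degree are large compared with $m$. Theorem \ref{thm:tailored} concerns monomials in the given state coordinates, and we do not know whether it survives a linear change of coordinates chosen for the instance. Finally, it would be useful to find structural conditions on the cores that force $p^{\nc}=p^*$. By Theorem \ref{thm:nc}, every such condition gives a class of dense polynomials whose minimum is computed by a single SDP of size linear in $n$.

\end{document}
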